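# Exact Conditions for the Existence of a Continuous Process of Dependent Quantile Pyramids

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and MacEachern showed that a process of dependent quantile pyramids exists in the sense of finite dimensional distributions. We determine when it exists as a continuous quantile surface. For the canonical Gaussian construction, a necessary and sufficient condition is the divergence of an explicit series involving the concentration parameters, the number of covariates and the smoothness of the correlation function. The same series gives the Hausdorff dimension of the set of covariate values at which the quantile function jumps. This set can have full dimension even though each fixed covariate value avoids it almost surely. We also give a necessary and sufficient condition for convergence in total variation, uniformly over the covariate space.

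## 1 Introduction

### 1.1 Quantile pyramids in regression

Quantile regression (QR), introduced by Koenker & Bassett (1978), describes how the quantiles of a response change with covariates. Curves that are fitted one at a time may cross. A Bayesian can avoid this by placing a prior on the whole conditional quantile function.

The quantile pyramid (QP) of Hjort & Walker (2009) generates a quantile function by recursive random splitting, in the manner of Dubins & Freedman (1967). Rodrigues et al. (2019) built a prior for linear QR from finitely many QPs. An & MacEachern (2023) let every splitting variable be a stochastic process in the covariate. The result is the process of dependent quantile pyramids (DQP).

### 1.2 Existence and regularity

The main theorem of An & MacEachern (2023, Theorem 2) assumes that the specified quantile levels are dense. It concludes that the finite pyramids converge in law at any finite set of covariate values, and that the limits define a stochastic process. It does not describe the paths of this process.

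More is known for a single pyramid. For dyadic splits with $\mathrm{Beta}(a_m,a_m)$ variables at level $m$, Hjort & Walker (2009, Section 2) proved that the quantile function is continuous if $\inf a_m>0$. Following Kraft (1964), they proved that it is absolutely continuous if $\sum 1/a_m<\infty$. When applied to a DQP, these statements have a null set that depends on the covariate value. Other covariate-dependent tree priors appear in Jara & Hanson (2011) and Trippa et al. (2011). For dependent Dirichlet processes, Iturriaga et al. (2024) give sufficient conditions for continuity of paths.

A property that holds almost surely at each point can fail at exceptional points. Examples arise in random covering (Shepp 1972), dynamical percolation (Häggström et al. 1997) and dynamical first-passage percolation (Damron et al. 2021). We borrow the first and second moment strategy of that literature. To our knowledge, exceptional covariate values have not been studied for pyramids.

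### 1.3 Our contribution

We strengthen the existence theorem in three steps.

1. Every DQP converges pathwise, with no denseness assumption. This step is elementary.
2. For the canonical construction, we give a necessary and sufficient condition for the limit to be a continuous quantile surface. When the condition fails, we determine which Hausdorff measures charge the exceptional set. This is our main result, Theorem 2.
3. Either all conditional distributions have densities and the pyramids converge uniformly in total variation, or all conditional distributions are singular. We determine which case occurs.

As an illustration, take dyadic beta splits, $d$ covariates and the Gaussian correlation function. If $a_m=c/(m\log\log m)$, the quantile function at each fixed covariate value is almost surely continuous for every $c>0$. The quantile surface is continuous if and only if $c\ge d$. For $c<d$, jumps occur on a set of covariate values of dimension $d-c$.

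Section 2 sets up the model and Section 3 states the results. Section 4 applies them to particular priors, and Section 5 describes what remains open.

## 2 Dependent Quantile Pyramids

### 2.1 General construction

We follow An & MacEachern (2023), but index subintervals instead of their endpoints. A *node* is a finite word $\epsilon$. Its length is $|\epsilon|$, and $\epsilon|j$ denotes its first $j$ letters. Set $I_\varnothing=[0,1]$. At level $m$, each interval $I_\epsilon$ with $|\epsilon|=m-1$ is split into finitely many consecutive nondegenerate closed intervals $I_{\epsilon1},\dots,I_{\epsilon b_\epsilon}$, where $b_\epsilon\ge1$. Write

$$w_\epsilon=|I_\epsilon|,\qquad p_{\epsilon k}=w_{\epsilon k}/w_\epsilon,\qquad \delta_m=\max_{|\epsilon|=m}w_\epsilon .$$

The endpoints of the intervals with $|\epsilon|=m$ form the set $\mathcal T_m$ of specified quantile levels. The union of these sets is dense exactly when $\delta_m\to0$.

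Each node carries a process $V_{x,\epsilon}=(V_{x,\epsilon1},\dots,V_{x,\epsilon b_\epsilon})$, $x\in\mathcal X$, with positive coordinates that sum to one. Put

$$L_{x,\epsilon}=\prod_{j=1}^{|\epsilon|}V_{x,\epsilon|j}.$$

**Definition 1.** The $m$-level pyramid $Q^m_x$ is the continuous function with $Q_x^m(0)=0$ that is linear on each $I_\epsilon$, $|\epsilon|=m$, with increment $L_{x,\epsilon}$. Its inverse is the distribution function $F^m_x$. The density $f_x^m$ of $F_x^m$ equals $w_\epsilon/L_{x,\epsilon}$ on $J_{x,\epsilon}=Q^m_x(I_\epsilon)$.

**Definition 2.** Let $\Delta_m(x)=\max_{|\epsilon|=m}L_{x,\epsilon}$, and let $\Delta(x)$ be its decreasing limit. The *gap set* is $\mathcal G=\{x:\Delta(x)>0\}$.

### 2.2 Canonical construction

The canonical construction sets $V_{x,\epsilon}=v_\epsilon(Z_{x,\epsilon})$, where $Z_{x,\epsilon}=(Z_{x,\epsilon k})_{k\le b_\epsilon}$ is a vector of Gaussian processes. We use the martingale parametrization, under which $V_{x,\epsilon}$ is Dirichlet with parameters $\alpha_\epsilon p_{\epsilon k}$. With the subscript $\epsilon$ suppressed, the map $v$ is either of the following.

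- *Gamma variates:* $v_k(z)=Y_k/\sum_lY_l$, where $Y_k$ is the $\Phi(z_k)$-quantile of the gamma distribution with shape $\alpha p_k$ and scale one.
- *Beta variates:* $v_k(z)=Y_k\prod_{l<k}(1-Y_l)$, where $Y_b=1$ and, for $k<b$, $Y_k$ is the $\Phi(z_k)$-quantile of $\mathrm{Beta}(\alpha p_k,\alpha\sum_{l>k}p_l)$.

For this construction, $\mathcal X\subset\mathbb R^d$ is compact with positive Lebesgue measure. We fix $\kappa\in(0,1/2]$, $\beta\in(0,2]$ and a positive sequence $(a_m)$, and assume the following.

**(A1)** Every node has $b_\epsilon\ge2$ and $p_{\epsilon k}\ge\kappa$ for all $k$.

**(A2)** Every node split at level $m$ has $\alpha_\epsilon(1-\sum_kp_{\epsilon k}^2)=a_m$.

**(A3)** The $Z_{\cdot,\epsilon k}$ are independent centered Gaussian processes with unit variance and continuous paths. Their correlation functions satisfy

$$\kappa\|x-x'\|^\beta\le1-\lambda_{\epsilon k}(x,x')\le\kappa^{-1}\|x-x'\|^\beta,\qquad x,x'\in\mathcal X.$$

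For a dyadic pyramid, (A2) says that the splits are $\mathrm{Beta}(a_m,a_m)$. The Gaussian and exponential correlation functions used by An and MacEachern satisfy (A3) with $\beta=2$ and $\beta=1$, respectively.

Let $A_n=\sum_{m\le n}a_m$. One direction of Theorem 2 uses a further condition.

**(A4)** At least one of the following holds: (i) $p_{\epsilon k}=1/b_\epsilon$ for all $\epsilon$ and $k$; (ii) $\sum a_m^2<\infty$; (iii) $\limsup A_n/\log n>0$.

Thus $(a_m)$ is arbitrary when the splits are equal. For unequal splits, every monotone sequence is allowed. Indeed, if a monotone sequence fails (iii), it is nonincreasing and $a_n\le A_n/n=o(n^{-1}\log n)$, which gives (ii).

## 3 Theoretical Results

Appendix A collects notation and the standard facts that we use. All proofs are in Appendix B.

### 3.1 Pathwise existence

The first theorem makes no assumption on the index set or on the joint law of the $V$-processes. Part (a) contains the existence theorem of An & MacEachern (2023). Part (b) is a pathwise use of the idea behind their Lemma 1.

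**Theorem 1.**

*(a) For every outcome and every $x$, $F^m_x$ converges weakly to a distribution function $F_x$. The family $\{F_x\}$ is a stochastic process on the original probability space.*

*(b) If $\delta_m\to0$, then $\sup_{x,y}|F^m_x(y)-F_x(y)|\le\delta_m$, and every $F_x$ is continuous.*

Let $Q_x$ be the quantile function of $F_x$ on $(0,1)$, and set $Q_x(0)=0$ and $Q_x(1)=1$. In case (b), $Q_x$ is strictly increasing, so the limiting QR curves never touch. Their continuity is governed by the gap set.

**Lemma 1.** *Suppose that $\delta_m\to0$. Then $Q_x$ is continuous on $[0,1]$ if and only if $x\notin\mathcal G$. If also $\mathcal X$ is compact and the $V$-processes have continuous paths, the following are equivalent: $\mathcal G=\varnothing$; $Q^m\to Q$ uniformly on $\mathcal X\times[0,1]$; $Q$ is continuous on $\mathcal X\times[0,1]$.*

### 3.2 Existence of a continuous process

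From now on, (A1)–(A3) are in force. In particular, $\delta_m\le(1-\kappa)^m$. At a fixed $x$, the measure $dQ_x$ is a Pólya tree (Ferguson 1974). We record its behavior for comparison.

**Lemma 2.** *For each fixed $x$, $\mathbb P(x\in\mathcal G)$ is zero if $\sum a_m=\infty$, and is one otherwise.*

To treat all $x$ at once, we work with the moments

$$h_\epsilon(q)=\sum_k\mathbb E V_{x,\epsilon k}^q\le 1,\qquad q=1,2,\dots,$$

which do not depend on $x$. The next lemma estimates them. The one after it controls their behavior across covariate values, uniformly in $q$.

**Lemma 3.** *Let $\epsilon$ be split at level $m$. Put $a=a_m$ and $\ell=\log\{(a+q)/(a+1)\}$. Then*

$$-a\ell-Ca\le\log h_\epsilon(q)\le Ca+\min\{-\kappa a\ell,\ -a\ell+Ca^2\ell^2\}.\tag{1}$$

*The term $Ca^2\ell^2$ can be omitted for an equal split. Moreover,*

$$\sum_k\mathbb E\big[V_{x,\epsilon k}^q\log(1/V_{x,\epsilon k})\big]\le Ca\,h_\epsilon(q)/q.\tag{2}$$

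**Lemma 4.** *(a) If $D\subset\mathcal X$ is nonempty with diameter at most $\rho$, and $0<s<1$, then*

$$\sum_k\mathbb E\sup_{x\in D}V_{x,\epsilon k}^q\le e^{Cs}h_\epsilon(q)^{1-s}+Ce^{-cs^2/\rho^\beta}.$$

*(b) There is a constant $r_0>0$ such that, for $\|x-x'\|\le r_0$,*

$$\mathbb E\big[V_{x,\epsilon k}^qV_{x',\epsilon k}^q\big]\le\big(1-c\|x-x'\|^{\beta/2}\big)\,\mathbb EV_{x,\epsilon k}^q .$$

We now define the series that decides continuity. For $\theta>0$, let

$$B_n=\sum_{m\le n}a_m\log(1+a_m),\qquad g_n=\exp\Big(-\frac{\theta\log n+B_n}{A_n}\Big),\qquad \mathcal S(\theta)=\sum_{n\ge1}a_n\sup_{j\ge n}g_j .\tag{3}$$

If $(a_m)$ is bounded, then so is $B_n/A_n$. In that case $\mathcal S(\theta)$ is finite if and only if $\sum_na_n\sup_{j\ge n}j^{-\theta/A_j}$ is finite.

The following deterministic lemma shows what divergence provides. Every summable sequence is detected by one of a small number of vectors of exponents.

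**Lemma 5.** *Let $(a_m)$ be any positive sequence with $\mathcal S(\theta)=\infty$. There are an infinite set $\mathcal N\subset\mathbb N$ and sets $\mathcal W_n$, $n\in\mathcal N$, of integer vectors $(q_1,\dots,q_n)$ with the following properties.*

*(a) $\sum_{n\in\mathcal N}1/A_n<\infty$. For $n\in\mathcal N$, we have $A_n\ge\max(1,\sqrt{\log n})$ and $\#\mathcal W_n\le e^{CA_n}$, and all entries of vectors in $\mathcal W_n$ lie in $[1,(1+A_n)^2]$.*

*(b) Let $K>0$, and let $(u_m)$ be nonnegative and summable. For infinitely many $n\in\mathcal N$, some $q\in\mathcal W_n$ satisfies both $\sum_{m\le n}q_mu_m\le3A_n$ and*

$$\sum_{m\le n}a_m\log q_m\ge\theta\log n+B_n+KA_n.\tag{4}$$

These lemmas lead to the main result. We write $\mathcal H^t$ for $t$-dimensional Hausdorff measure, so that $\mathcal H^0$ is counting measure.

**Theorem 2.** *Assume (A1)–(A4).*

*(a) If $\mathcal S(2d/\beta)=\infty$, then almost surely $Q^m\to Q$ uniformly on $\mathcal X\times[0,1]$, and $Q$ is continuous.*

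*(b) If $\mathcal S(2d/\beta)<\infty$, then almost surely some $Q_x$ is discontinuous. No process with continuous paths on $\mathcal X\times[0,1]$ has the finite dimensional distributions of $Q$.*

*(c) More generally, let $0\le t<d$ and $\theta=2(d-t)/\beta$. Then $\mathcal H^t(\mathcal G)=0$ almost surely if $\mathcal S(\theta)=\infty$, and $\mathcal H^t(\mathcal G)>0$ almost surely if $\mathcal S(\theta)<\infty$.*

### 3.3 Existence of conditional densities

A likelihood for the infinite pyramid requires densities for the $F_x$. For this property there are no exceptional covariate values, and neither $d$ nor $\beta$ affects the threshold.

**Theorem 3.** *Assume (A1)–(A3).*

*(a) If $\sum1/a_m<\infty$, then almost surely every $F_x$ has a density $f_x$ that is positive almost everywhere on $[0,1]$, and $x\mapsto f_x$ is continuous in $L^1$. Moreover, $\sup_x\|f_x^m-f_x\|_1\to0$ almost surely, and*

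$$\mathbb E\sup_{x\in\mathcal X}\|f^m_x-f_x\|_1^2\le C\sum_{j>m}1/a_j .$$

*(b) If $\sum1/a_m=\infty$, then almost surely every $F_x$ is singular with respect to Lebesgue measure.*

## 4 Prior Specification

The table applies the theorems to some choices of $a_m$ for large $m$. Each choice satisfies (A4)(ii) or (A4)(iii), and all conclusions hold almost surely.

| $a_m$ | Gap set | Conditional distributions |
|---|---|---|
| $cm^r$, $r>1$ | empty | all absolutely continuous |
| $cm^r$, $-1\le r\le1$ | empty | all singular |
| $c/(m\log\log m)$, $c\ge2d/\beta$ | empty | all singular |
| $c/(m\log\log m)$, $c<2d/\beta$ | dimension $d-c\beta/2$ | all singular |
| $c/(m\log m)$ | dimension $d$, Lebesgue measure zero | all singular |
| summable | full Lebesgue measure | all singular |

The first two rows satisfy (A4)(iii), which forces $\mathcal S(\theta)=\infty$ for all $\theta$; see Step 1 of the proof of Theorem 2. For the next two rows, $B_n$ is bounded and

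$$A_n=\frac{c\log n}{\log\log n}\Big(1+O\Big(\frac1{\log\log n}\Big)\Big),\qquad g_n\asymp(\log n)^{-\theta/c}.$$

Thus $\mathcal S(\theta)$ behaves like $\sum\{n(\log n)^{\theta/c}\log\log n\}^{-1}$, which diverges exactly when $\theta\le c$. In the fifth row, $A_n\sim c\log\log n$, so $g_n\le1/\log n$ eventually and $\mathcal S(\theta)<\infty$ for all $\theta$. The statements about Lebesgue measure follow from Lemma 2 and Fubini's theorem.

An and MacEachern write the Dirichlet parameters as $c_mw_{\epsilon k}$. For a dyadic pyramid this gives $a_m=c_m2^{-m}$. Their computations use $c_m=(m+5)^2$ with at most four levels. If that choice is continued to infinitely many dyadic levels, it falls in the last row of the table. In their parametrization, the dyadic limit has densities exactly when $\sum2^m/c_m<\infty$.

## 5 Discussion

Continuity of a DQP cannot be read from its marginal pyramids. The same marginals can give a continuous surface under the Gaussian correlation function and a discontinuous one under the exponential correlation function. This happens for $a_m=c/(m\log\log m)$ with $d\le c<2d$. Adding a covariate can have the same effect.

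If (A3) holds on every cube, the results extend to $\mathcal X=\mathbb R^d$, with locally uniform convergence. For continuous $\mu_x$ and $\sigma_x$, a continuous $Q$ gives a continuous response-scale surface $\mu_x+\sigma_x\Phi^{-1}(Q_x(\tau))$ on $\mathcal X\times(0,1)$.

We have not treated concentration parameters that vary with $x$. The divergence half of Theorem 2 also remains open for unequal splits with irregular sequences outside (A4).

## References

Adler, R. J. & Taylor, J. E. (2007), *Random Fields and Geometry*, Springer.

An, H. & MacEachern, S. N. (2023), 'A process of dependent quantile pyramids', arXiv:2306.02126.

Damron, M., Hanson, J., Harper, D. & Lam, W.-K. (2021), 'Transitions for exceptional times in dynamical first-passage percolation', arXiv:2108.13248.

Dubins, L. E. & Freedman, D. A. (1967), 'Random distribution functions', *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **2**, 183–214.

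Ferguson, T. S. (1974), 'Prior distributions on spaces of probability measures', *Ann. Statist.* **2**, 615–629.

Häggström, O., Peres, Y. & Steif, J. E. (1997), 'Dynamical percolation', *Ann. Inst. H. Poincaré Probab. Statist.* **33**, 497–528.

Hardy, G. H., Littlewood, J. E. & Pólya, G. (1952), *Inequalities*, 2nd edn, Cambridge University Press.

Hjort, N. L. & Walker, S. G. (2009), 'Quantile pyramids for Bayesian nonparametrics', *Ann. Statist.* **37**, 105–131.

Iturriaga, A., Sing Long, C. A. & Jara, A. (2024), 'On dependent Dirichlet processes for general Polish spaces', *Electron. J. Stat.* **18**, 2064–2134.

Jara, A. & Hanson, T. E. (2011), 'A class of mixtures of dependent tail-free processes', *Biometrika* **98**, 553–566.

Kahane, J.-P. & Peyrière, J. (1976), 'Sur certaines martingales de Benoit Mandelbrot', *Adv. Math.* **22**, 131–145.

Kakutani, S. (1948), 'On equivalence of infinite product measures', *Ann. of Math.* **49**, 214–224.

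Kindler, G. & O'Donnell, R. (2012), 'Gaussian noise sensitivity and Fourier tails', *Proc. 27th IEEE Conference on Computational Complexity*, 137–147.

Koenker, R. & Bassett, G. (1978), 'Regression quantiles', *Econometrica* **46**, 33–50.

Kraft, C. H. (1964), 'A class of distribution function processes which have derivatives', *J. Appl. Probab.* **1**, 385–388.

Mattila, P. (1995), *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.

Rodrigues, T., Dortet-Bernadet, J.-L. & Fan, Y. (2019), 'Pyramid quantile regression', *J. Comput. Graph. Statist.* **28**, 732–746.

Shepp, L. A. (1972), 'Covering the circle with random arcs', *Israel J. Math.* **11**, 328–345.

Trippa, L., Müller, P. & Johnson, W. (2011), 'The multivariate beta process and an extension of the Polya tree model', *Biometrika* **98**, 17–34.

Watson, J., Nieto-Barajas, L. & Holmes, C. (2014), 'Characterising variation of nonparametric random probability measures using the Kullback–Leibler divergence', arXiv:1411.6578.

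## Appendix A: Notation and Standard Facts

The positive constants $c$ and $C$ may change from line to line. They depend on $\kappa$, $\beta$ and $\mathcal X$, and in the proof of Theorem 2 also on $\theta$ and the sequence $(a_m)$. They never depend on a node, level, exponent or covariate value. We write $\mathrm{KL}(p\|v)=\sum_kp_k\log(p_k/v_k)$.

- **(F1) Parameters.** By (A1) and (A2), $b_\epsilon\le1/\kappa$ and $p_{\epsilon k}\le1-\kappa$. For a node split at level $m$, the numbers $\alpha_\epsilon$, $\alpha_\epsilon p_{\epsilon k}$ and $\alpha_\epsilon(1-p_{\epsilon k})$ lie in $[\kappa a_m,a_m/\kappa]$.

- **(F2) Monotonicity.** In both constructions, $v_k$ is continuous, nondecreasing in $z_k$, and nonincreasing in the other coordinates. Let $\sigma_k$ be the vector with $+1$ in position $k$ and $-1$ elsewhere. If $\|z'-z\|_\infty\le s$, then $v_k(z-s\sigma_k)\le v_k(z')\le v_k(z+s\sigma_k)$.

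- **(F3) Oscillation.** If $x_0\in D\subset\mathcal X$ and $D$ has diameter at most $\rho$, then
$$\mathbb P\Big(\sup_{x\in D}\|Z_{x,\epsilon}-Z_{x_0,\epsilon}\|_\infty>s\Big)\le Ce^{-cs^2/\rho^\beta},\qquad s>0.$$
Indeed, by (A3), Dudley's bound gives an expected supremum of at most $C\rho^{\beta/2}$, and the Borell–TIS inequality applies with variance at most $C\rho^\beta$ (Adler & Taylor 2007, Theorems 1.3.3 and 2.1.1).

- **(F4) Gebelein's inequality.** Let $(Z_l,Z_l')$ be independent standard bivariate normal pairs with correlations in $[0,\lambda]$. Then $\mathrm{Cov}(\varphi(Z),\varphi(Z'))\le\lambda\,\mathrm{Var}\,\varphi(Z)$ for square integrable $\varphi$. This follows from the Hermite expansion of $\varphi$.

- **(F5) Energy method.** Put $\mathcal E_t(\nu)=\iint\|x-x'\|^{-t}\nu(dx)\nu(dx')$. If a Borel set carries a nonzero finite measure with $\mathcal E_t(\nu)<\infty$, then its $\mathcal H^t$ measure is positive (Mattila 1995, Theorem 8.7). The case $t=0$ is immediate.

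## Appendix B: Proofs

**Proof of Theorem 1.** (a) Fix an outcome and $x$. If $\tau\in\bigcup_m\mathcal T_m$, then $Q_x^m(\tau)$ is eventually constant. Otherwise, let $[l_m,r_m]$ be the interval $I_\epsilon$ with $|\epsilon|=m$ that contains $\tau$. The four sequences $l_m$, $r_m$, $Q^m_x(l_m)$ and $Q^m_x(r_m)$ are monotone.

If $r_m-l_m\not\to0$, then $Q_x^m(\tau)$ converges by the interpolation formula. It also converges if $Q_x^m(r_m)-Q_x^m(l_m)\to0$. For each remaining $\tau$, the intervals $[Q^m_x(l_m),Q_x^m(r_m)]$ decrease to a nondegenerate interval. Two such values of $\tau$ eventually lie in different $I_\epsilon$, so their limit intervals have disjoint interiors. There are therefore only countably many of them.

Hence $Q^m_x(U)$ converges almost surely for a uniform variable $U$, which gives weak convergence of $F_x^m$. The limit is measurable because it is a pointwise limit of random elements of a metric space.

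(b) If $|\epsilon|=m\le n$ and $y\in J_{x,\epsilon}$, then $F_x^n(y)\in I_\epsilon$. Thus $|F_x^n(y)-F_x^m(y)|\le\delta_m$ for all $x$ and $y$. Both claims follow. ∎

**Proof of Lemma 1.** Suppose that $\Delta(x)>0$. By König's lemma, there is an infinite branch $\epsilon$ with $L_{x,\epsilon|m}\ge\Delta(x)$ for all $m$. The intervals $J_{x,\epsilon|m}$ decrease to a nondegenerate interval, on which $F_x$ is constant because $\delta_m\to0$. The function $Q_x$ omits the interior of this interval, so it is discontinuous.

For $n\ge m$ we have $\|Q_x^n-Q_x^m\|_\infty\le\Delta_m(x)$. If $\Delta(x)=0$, then $Q_x^m$ converges uniformly to a continuous function, which must be $Q_x$.

Under the additional assumptions, $\Delta_m$ and $Q^m$ are continuous. If $\mathcal G=\varnothing$, Dini's theorem gives $\sup_x\Delta_m(x)\to0$, so $Q^m\to Q$ uniformly. Uniform convergence gives continuity of $Q$. Continuity gives $\mathcal G=\varnothing$ by the first part. ∎

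The first paragraph of this proof also shows that

$$x\in\mathcal G\iff\sum_m\log(1/V_{x,\epsilon|m})<\infty\ \text{ for some infinite branch }\epsilon.\tag{5}$$

**Proof of Lemma 2.** At level $m$, we have $h_\epsilon(2)=1-a_m/(1+\alpha_\epsilon)\le1-c\min(a_m,1)$. By independence,

$$\mathbb E\Delta_n(x)^2\le\mathbb E\sum_{|\epsilon|=n}L_{x,\epsilon}^2\le\prod_{m\le n}\big(1-c\min(a_m,1)\big).$$

This tends to zero if $\sum a_m=\infty$. For the other case, inequality (2), proved next, gives with $q=1$

$$\mathbb E\log(1/\Delta_n(x))\le\mathbb E\sum_{|\epsilon|=n}L_{x,\epsilon}\log(1/L_{x,\epsilon})\le CA_n.$$

If $A_n$ is bounded, monotone convergence shows that $\Delta(x)>0$ almost surely. ∎

**Proof of Lemma 3.** Suppress $x$ and $\epsilon$, and put $\bar\alpha_k=\alpha(1-p_k)$. Then

$$\mathbb EV_k^q=p_k\prod_{j=1}^{q-1}\frac{\alpha p_k+j}{\alpha+j},\qquad \frac{\bar\alpha_k}{\alpha+j}\le\log\frac{\alpha+j}{\alpha p_k+j}\le\frac{\bar\alpha_k}{\alpha p_k+j}.$$

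For $u\in[\kappa a,a/\kappa]$, the sum $\sum_{j=1}^{q-1}(u+j)^{-1}$ is within $1$ of $\log\{(u+q)/(u+1)\}$, which is within $2\log(1/\kappa)$ of $\ell$. By (F1),

$$\Big|\log h(q)-\log\sum_kp_ke^{-\bar\alpha_k\ell}\Big|\le Ca.$$

We have $\sum_kp_k\bar\alpha_k=a$ and $\kappa a\le\bar\alpha_k\le a/\kappa$. Jensen's inequality gives the lower bound in (1). The inequality $\bar\alpha_k\ge\kappa a$ gives the first upper bound, and Hoeffding's lemma gives the second. For an equal split, every $\bar\alpha_k$ equals $a$.

Weighting the law of $V_k$ by $V_k^q$ gives the $\mathrm{Beta}(u,\bar\alpha_k)$ law with $u=\alpha p_k+q\ge q$. Under this law, $\log(1/V_k)$ has mean

$$\sum_{j\ge0}\frac{\bar\alpha_k}{(u+j)(u+\bar\alpha_k+j)}\le\frac{2\bar\alpha_k}q.$$

This proves (2). ∎

**Proof of Lemma 4.** (a) Fix $x_0\in D$, and write $Z=Z_{x_0,\epsilon}$ and $b=b_\epsilon$. By (F2) and (F3),

$$\mathbb E\sup_{x\in D}V_{x,\epsilon k}^q\le\mathbb Ev_k(Z+s\sigma_k)^q+Ce^{-cs^2/\rho^\beta}.$$

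A Gaussian change of measure, Hölder's inequality and $v_k\le1$ give

$$\mathbb Ev_k(Z+s\sigma_k)^q\le\mathbb E\big[v_k(Z)^qe^{s\sigma_k\cdot Z}\big]\le\big(\mathbb Ev_k(Z)^q\big)^{1-s}e^{sb/2}.$$

Now sum over $k$, using $\sum_ky_k^{1-s}\le b^s(\sum_ky_k)^{1-s}$.

(b) We adapt the rotation argument of Kindler & O'Donnell (2012). Let $x\ne x'$. For small $r_0$, the angles $\vartheta_l=\arccos\lambda_{\epsilon l}(x,x')$ lie in $(0,\pi/2]$ and are all comparable to $\|x-x'\|^{\beta/2}$. Set $j=\lfloor\pi/(2\max_l\vartheta_l)\rfloor$, so that $c\le j\vartheta_l\le\pi/2$ for all $l$.

Take independent standard normal vectors $\xi$ and $\xi'$, and define

$$Z^{(i)}_l=\xi_l\cos(i\vartheta_l)+\xi_l'\sin(i\vartheta_l),\qquad X_i=v_k(Z^{(i)})^q.$$

Each pair $(X_i,X_{i+1})$ has the law of $(V_{x,\epsilon k}^q,V_{x',\epsilon k}^q)$. For numbers in $[0,1]$, we have $y_0(1-y_2)\le y_0(1-y_1)+y_1(1-y_2)$. Iterating gives

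$$\mathbb E[X_0(1-X_j)]\le j\,\mathbb E[X_0(1-X_1)].$$

Let $\mu=\mathbb EX_0$. Then $\mu\le p_k\le1-\kappa$ and $\mathrm{Var}\,X_0\le\mu(1-\mu)$. By (F4), the left side is at least $(1-\cos c)\mu(1-\mu)\ge(1-\cos c)\kappa\mu$. Since $1/j\ge c\|x-x'\|^{\beta/2}$, the claim follows. ∎

**Proof of Lemma 5.** Since $g_n\le1$, divergence of $\mathcal S(\theta)$ implies $A_n\to\infty$. Hence the blocks

$$\mathcal K_i=\{m:2^i\le1+A_m<2^{i+1}\},\qquad i\ge0,$$

are finite. Write $i(m)$ for the index of the block containing $m$. In each nonempty block, choose $n_i$ to maximize $g_n$. Then $\sup_{j\ge m}g_j\le\sum_{i\ge i(m)}g_{n_i}$, and so

$$\infty=\mathcal S(\theta)\le\sum_i2^{i+1}g_{n_i}\le2\sum_i(1+A_{n_i})g_{n_i}.$$

If $A_n<\sqrt{\log n}$, then $g_n\le e^{-\theta A_n}$. Such indices contribute a finite amount to the last sum. Let $\mathcal N$ consist of the other $n_i$ with $i\ge1$. Then

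$$\sum_{n\in\mathcal N}A_ng_n=\infty.\tag{6}$$

Let $\mathcal W_n$ consist of the vectors that are constant on each $\mathcal K_i\cap\{1,\dots,n\}$, with an integer value in $[1,4^i]$ there. Then $\#\mathcal W_n\le2^{i(n)(i(n)+1)}$. Since $2^{i(n)}\le1+A_n$ and $\mathcal N$ meets each block at most once, (a) holds.

For (b), put $U_i=\sum_{m\in\mathcal K_i}u_m$ and

$$q_m=\big\lceil2^i/(U_i+2^{-i})\big\rceil,\qquad m\in\mathcal K_i.$$

Then $(q_1,\dots,q_n)\in\mathcal W_n$ for every $n\in\mathcal N$. For large $n$,

$$\sum_{m\le n}q_mu_m\le\sum_{i\le i(n)}(2^i+U_i)\le2(1+A_n)+\sum_mu_m\le3A_n.$$

We also have $\sum_ma_m/q_m\le2\sum_i(U_i+2^{-i})<\infty$.

Set $G_n=\prod_{m\le n}q_m^{-a_m/A_n}$. We bound it as in Pólya's proof of Carleman's inequality (Hardy et al. 1952, Section 9.12). Note that

$$\sum_{m\le n}a_m\log A_m\ge\int_0^{A_n}\log y\,dy=A_n\log(A_n/e).$$

The weighted arithmetic–geometric mean inequality therefore gives

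$$G_n\le\frac e{A_n}\prod_{m\le n}\Big(\frac{A_m}{q_m}\Big)^{a_m/A_n}\le\frac e{A_n^2}\sum_{m\le n}\frac{a_mA_m}{q_m}.$$

For $n\ge m$, we have $A_m/A_n\le(1+A_m)/(1+A_n)\le2^{i(m)+1-i(n)}$. Consequently,

$$\sum_{n\in\mathcal N}A_nG_n\le4e\sum_ma_m/q_m<\infty.$$

Comparison with (6) shows that $G_n\le e^{-K}g_n$ for infinitely many $n\in\mathcal N$. This inequality is (4). ∎

**Proof of Theorem 2.** We first prove (c). Fix $0\le t<d$ and $\theta=2(d-t)/\beta$. Steps 1 and 2 treat the case $\mathcal S(\theta)=\infty$. Steps 3–5 treat the case $\mathcal S(\theta)<\infty$ and do not use (A4).

*Step 1: a moment bound.* In Lemma 3, $\log q-\log(1+a)\le\ell\le\log q$. Under (A4)(i) or (A4)(ii), there is therefore a summable sequence $e_m\ge0$ such that every node split at level $m$ satisfies

$$\log h_\epsilon(q)\le-a_m\log q+a_m\log(1+a_m)+Ca_m+e_m\log^2q.\tag{7}$$

Now consider (A4)(iii). Any sequence with this property has $\mathcal S(\theta)=\infty$. Indeed, $B_n\le A_n\log(1+A_n)$ gives $g_n\ge c/(1+A_n)$ infinitely often. The tail of $\mathcal S(\theta)$ beyond any index $m$ is then at least $\limsup_n(A_n-A_m)g_n\ge c$.

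The sequence $(\kappa a_m)$ also satisfies (A4)(iii). By the first upper bound in (1), inequality (7) holds with $\kappa a_m$ in place of $a_m$ and with $e_m=0$. Step 2 uses the sequence only through (7) and Lemma 5, so in this case we carry it out with $(\kappa a_m)$.

*Step 2: covering the gap set.* Take $\mathcal N$ and $\mathcal W_n$ from Lemma 5, and let $K$ be a constant to be chosen. For large $n\in\mathcal N$, set

$$s=(nA_n)^{-1},\qquad\rho_n=(nA_n^3)^{-2/\beta}.$$

Cover $\mathcal X$ by at most $C\rho_n^{-d}$ nonempty subsets $D$ of diameter at most $\rho_n$. For $q\in\mathcal W_n$ satisfying (4), define

$$R(D,q)=\sum_{|\epsilon|=n}\ \prod_{m\le n}\ \sup_{x\in D}V_{x,\epsilon|m}^{q_m}.$$

Let $-\phi_m$ be the minimum of zero and the right side of (7) at $q_m$. Then $h_\epsilon(q_m)\le e^{-\phi_m}$ at level $m$. By (4) and $q_m\le(1+A_n)^2$,

$$\theta\log n+(K-C)A_n\le\sum_{m\le n}\phi_m\le2A_n\log(1+A_n)\le2A_n^2.$$

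Here and in the rest of this step, $C$ does not depend on $K$.

Since $\log n\le A_n^2$, the error term in Lemma 4(a) satisfies $Ce^{-cA_n^4}\le e^{-3A_n^2}\le n^{-1}e^{-\phi_m}$ for large $n$. Thus every node split at a level $m\le n$ has

$$\sum_k\mathbb E\sup_{x\in D}V_{x,\epsilon k}^{q_m}\le\exp\{-(1-s)\phi_m+C/n\}.$$

Independence of the nodes, together with $s\sum_m\phi_m\le2A_n$, gives

$$\mathbb ER(D,q)\le n^{-\theta}e^{(C-K)A_n}.$$

Call $D$ *bad* if $R(D,q)\ge e^{-3A_n}$ for some $q\in\mathcal W_n$ satisfying (4). By Markov's inequality and $\#\mathcal W_n\le e^{CA_n}$, we can fix $K$ so that each $D$ is bad with probability at most $n^{-\theta}e^{-A_n}$. If $N_n$ is the number of bad sets, then

$$\mathbb E[N_n\rho_n^t]\le C\rho_n^{t-d}n^{-\theta}e^{-A_n}=CA_n^{3\theta}e^{-A_n}\le C/A_n.$$

Hence $\sum_{n\in\mathcal N}N_n\rho_n^t<\infty$ almost surely.

Let $x\in\mathcal G$. Take a branch as in (5), and apply Lemma 5(b) to $u_m=\log(1/V_{x,\epsilon|m})$. It shows that $x$ lies in a bad set for infinitely many $n$. For every $n_0$, the bad sets with $n\ge n_0$ therefore cover $\mathcal G$. This gives $\mathcal H^t(\mathcal G)=0$. When $t=0$, there are only finitely many bad sets in all, and $\mathcal G$ is empty.

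*Step 3: a choice of exponents.* Suppose now that $\mathcal S(\theta)<\infty$. Let $C_1$ be the constant in the lower bound of (1). For positive integers $q_m$, put

$$\Pi_n=\exp\sum_{m\le n}a_m\Big(C_1+\log\frac{a_m+q_m}{a_m+1}\Big),\qquad\Pi_0=1.$$

This sequence is increasing, and $1/h_\epsilon(q_m)\le\Pi_m/\Pi_{m-1}$ at level $m$. We claim that the $q_m$ can be chosen so that

$$\sum_ma_m/q_m<\infty\qquad\text{and}\qquad\sum_n\Pi_nn^{-1-\theta}<\infty.\tag{8}$$

If $\sum a_m<\infty$, take $q_m=1$. Otherwise, let

$$\psi_m=\sup_{j\ge m}g_j+(1+A_m)^{-2},\qquad \eta=\tfrac12e^{-C_1-1},\qquad q_m=\lceil\eta/\psi_m\rceil.$$

The sequence $\psi_m$ is decreasing and $\sum a_m\psi_m<\infty$, which gives the first half of (8). It also gives $\psi_m\to0$ and $a_m\psi_m\to0$, so $a_m+q_m\le2\eta/\psi_m$ for large $m$. Therefore

$$\log\Pi_n\le C+A_n\log(1/\psi_n)-B_n-A_n\le C+\min\{\theta\log n-A_n,\ 2A_n\log(1+A_n)\}.$$

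Use the first term of the minimum when $A_n\ge\sqrt{\log n}$, and the second term otherwise. In both cases $\Pi_n\le Cn^\theta e^{-\sqrt{\log n}}$, which gives the second half of (8).

*Step 4: a second moment bound.* Consider the cascade martingale (Kahane & Peyrière 1976)

$$M_n(x)=\sum_{|\epsilon|=n}W_\epsilon(x),\qquad W_\epsilon(x)=\prod_{m\le|\epsilon|}\frac{V_{x,\epsilon|m}^{q_m}}{h_{\epsilon|(m-1)}(q_m)}.$$

It has mean one. Fix $n$, and fix $x,x'$ with $0<\|x-x'\|\le r_0$. Let $\gamma=c\|x-x'\|^{\beta/2}$ be as in Lemma 4(b), with $c$ reduced so that $\gamma\le1/2$.

For $|\epsilon|\le n$, let $M_\epsilon(x)$ be the sum of $W_{\epsilon'}(x)/W_\epsilon(x)$ over the descendants $\epsilon'$ of length $n$. It too has mean one. Set

$$T_m=\max\Big\{1,\ \max_{|\epsilon|=m}\mathbb E[M_\epsilon(x)M_\epsilon(x')]\Big\},$$

so that $T_n=1$. For $|\epsilon|=m-1$, write $X_k=V_{x,\epsilon k}^{q_m}$, $X_k'=V_{x',\epsilon k}^{q_m}$ and $h=h_\epsilon(q_m)$. The subtrees of the children are independent of each other and of the split at $\epsilon$. Using $\sum_lX_l'\le1$ and Lemma 4(b), we obtain

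$$\mathbb E[M_\epsilon(x)M_\epsilon(x')]\le h^{-2}\Big\{\sum_{k,l}\mathbb E[X_kX_l']+(T_m-1)\sum_k\mathbb E[X_kX_k']\Big\}\le h^{-1}\{\gamma+(1-\gamma)T_m\}.$$

The right side is at least one, so $\Pi_{m-1}T_{m-1}\le\gamma\Pi_m+(1-\gamma)\Pi_mT_m$. Iterating, and using that $\Pi_j$ increases, gives

$$\mathbb E[M_n(x)M_n(x')]\le\sum_{j\le n}\gamma(1-\gamma)^{j-1}\Pi_j+(1-\gamma)^n\Pi_n\le2\sum_{j\ge1}\gamma e^{-\gamma j}\Pi_j.\tag{9}$$

*Step 5: a measure on the gap set.* Choose a compact set $\mathcal X_0\subset\mathcal X$ with positive Lebesgue measure $|\mathcal X_0|$ and diameter at most $r_0$. Let $\nu_n(dx)=M_n(x)\,dx$ on $\mathcal X_0$. By (9) and (8),

$$\mathbb E\,\mathcal E_t(\nu_n)\le C\sum_j\Pi_j\int_0^\infty r^{d-1-t+\beta/2}e^{-cjr^{\beta/2}}dr\le C\sum_j\Pi_jj^{-1-\theta}\le C.$$

In particular, $\mathbb E[\nu_n(\mathcal X_0)^2]\le C$, while $\mathbb E\nu_n(\mathcal X_0)=|\mathcal X_0|$.

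We have $\Delta_n(x)\ge L_{x,\epsilon}$ for $|\epsilon|=n$. Expanding $\log L_{x,\epsilon}$ over the levels, and using independence, (2) and (8), gives

$$\mathbb E\int\log\frac1{\Delta_n}\,d\nu_n\le\int_{\mathcal X_0}\mathbb E\sum_{|\epsilon|=n}W_\epsilon(x)\log\frac1{L_{x,\epsilon}}\,dx\le C\sum_{m\le n}\frac{a_m}{q_m}\le C.$$

By the Paley–Zygmund and Markov inequalities, there is a constant $R$ such that the events

$$\Big\{\nu_n(\mathcal X_0)\ge|\mathcal X_0|/2,\quad\mathcal E_t(\nu_n)\le R,\quad\int\log(1/\Delta_n)\,d\nu_n\le R\Big\}$$

have probabilities bounded away from zero. With positive probability, infinitely many of them occur.

Fix such an outcome. The energy bound also bounds the total masses, so a subsequence of these measures converges weakly to a nonzero measure $\nu$. Lower semicontinuity gives $\mathcal E_t(\nu)\le R$. For each $m$, the function $\log(1/\Delta_m)$ is continuous and is at most $\log(1/\Delta_n)$ for $n\ge m$. Hence $\int\log(1/\Delta_m)\,d\nu\le R$. Monotone convergence gives $\int\log(1/\Delta)\,d\nu\le R$, so $\nu$ is carried by $\mathcal G$. By (F5), $\mathcal H^t(\mathcal G)>0$.

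It remains to pass from positive probability to probability one. The set $\mathcal G$ is the union of the compact sets $\mathcal G_j=\{\Delta\ge1/j\}$. Such a set is $\mathcal H^t$-null exactly when it has finite covers by rational open balls with arbitrarily small $\sum\mathrm{diam}^t$. For an open set $O$, the inclusion $\mathcal G_j\subset O$ holds exactly when $\sup_{\mathcal X\setminus O}\Delta_n<1/j$ for some $n$. The event $\{\mathcal H^t(\mathcal G)>0\}$ is therefore measurable. By (5), it is unaffected by changing the processes at finitely many nodes. Kolmogorov's zero–one law completes the proof of (c).

*Step 6: parts (a) and (b).* Part (c) with $t=0$, together with Lemma 1, gives (a) and the first claim of (b).

For the second claim, fix $x$ and $\tau\in\mathcal T_m\cap(0,1)$. For $n\ge m$, let $I_\epsilon$, $|\epsilon|=n$, have right endpoint $\tau$. Both $Q_x(\tau)$ and $Q^m_x(\tau)$ lie in $J_{x,\epsilon}$, whose expected length is $w_\epsilon\le\delta_n$. Thus they are almost surely equal.

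Let $\mathcal X'$ be a countable dense subset of $\mathcal X$. If a continuous process had the finite dimensional distributions of $Q$, then $Q$ would almost surely be uniformly continuous on $\mathcal X'\times\bigcup_m\mathcal T_m$. This would force $\sup_{\mathcal X}\Delta_m=\sup_{\mathcal X'}\Delta_m\to0$, contradicting $\mathcal G\ne\varnothing$. ∎

**Proof of Theorem 3.** (a) Consider a node split at level $m$. Fix $z$, and put $r=\|z\|_\infty$ and $u=v_k(z)$. By the monotonicity in (F2), both $\mathbb P(V_k\le u)$ and $\mathbb P(V_k\ge u)$ are at least $\Phi(-r)^b$.

One of these probabilities is at most $\exp\{-\alpha\,\mathrm{kl}(p_k,u)\}$, where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. To see this, represent $V_k$ as $G/(G+G')$ with independent gamma variables. Then apply the Chernoff bound to $uG'-(1-u)G$ with parameter $(p_k-u)/\{u(1-u)\}$. It follows that

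$$\mathrm{KL}(p\|v(z))=\sum_k\Big\{p_k\log\frac{p_k}{v_k(z)}-p_k+v_k(z)\Big\}\le\sum_k\mathrm{kl}(p_k,v_k(z))\le\frac{C(1+r^2)}{a_m}.$$

By Pinsker's inequality, $\mathrm{KL}(v\|p)\le\sum_k(v_k-p_k)^2/p_k\le2\kappa^{-1}\mathrm{KL}(p\|v)$. Put $\xi_\epsilon=c(1+\sup_x\|Z_{x,\epsilon}\|_\infty^2)$. For small $c$, (F3) gives $\mathbb Ee^{\xi_\epsilon}\le C$. We have shown that

$$\sup_x\big\{\mathrm{KL}(p_\epsilon\|V_{x,\epsilon})+\mathrm{KL}(V_{x,\epsilon}\|p_\epsilon)\big\}\le C\xi_\epsilon/a_m.\tag{10}$$

We now expand the divergence over the tree, as is customary for Pólya trees (for example, Watson et al. 2014). For $n>m$,

$$\int f_x^n\log\frac{f_x^n}{f_x^m}=\sum_{j=m+1}^n\sum_{|\epsilon|=j-1}w_\epsilon\mathrm{KL}(p_\epsilon\|V_{x,\epsilon})\le R_m,\qquad R_m=C\sum_{j>m}\frac1{a_j}\sum_{|\epsilon|=j-1}w_\epsilon\xi_\epsilon.$$

The variable $R_m$ does not depend on $x$, and $\mathbb ER_m\le C\sum_{j>m}1/a_j$. Thus $R_m\downarrow0$ almost surely. Pinsker's inequality gives $\sup_x\|f_x^n-f_x^m\|_1^2\le2R_m$. The maps $x\mapsto f_x^m$ are continuous into $L^1$, so they converge uniformly to a continuous map $x\mapsto f_x$, with the stated bound. The limit $f_x$ is a density of $F_x$.

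For positivity, define

$$H_n(x)=\int_0^1(f_x^n-1-\log f_x^n)=\sum_{|\epsilon|=n}L_{x,\epsilon}\log\frac{L_{x,\epsilon}}{w_\epsilon},\qquad Y_n=\log\sum_{|\epsilon|=n-1}w_\epsilon e^{\xi_\epsilon}.$$

Then $Y_n\ge0$ and $\mathbb EY_n\le C$. By (10) and Jensen's inequality,

$$H_n(x)-H_{n-1}(x)\le\frac C{a_n}\sum_{|\epsilon|=n-1}L_{x,\epsilon}\xi_\epsilon\le\frac C{a_n}\{H_{n-1}(x)+Y_n\}.$$

Almost surely $\sum Y_n/a_n<\infty$, so iteration gives $\sup_{n,x}H_n(x)<\infty$. For each $x$, Fatou's lemma along an almost everywhere convergent subsequence gives $\int(f_x-1-\log f_x)<\infty$. Hence $f_x>0$ almost everywhere.

(b) Let $\zeta_m=\min(1,1/a_m)$, so that $\sum\zeta_m=\infty$. At level $m$, the beta density of $V_{x,\epsilon1}$ on $[\kappa/2,1-\kappa/2]$ is at most

$$C\,\frac{p^{\alpha p}(1-p)^{\alpha(1-p)}}{\mathrm B(\alpha p,\alpha(1-p))}\le C\zeta_m^{-1/2},\qquad p=p_{\epsilon1}.$$

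For $\alpha\ge1$, the last inequality follows from Stirling's formula. For $\alpha<1$, the beta function $\mathrm B$ is at least one. Thus $\mathbb P(|V_{x,\epsilon1}-p|\le s\sqrt{\zeta_m})\le Cs$ for $0<s\le\kappa/2$.

Cover $\mathcal X$ by finitely many nonempty subsets $D$ of diameter at most $\rho$. Call a node split at level $m$ *flat on* $D$ if $|V_{x,\epsilon1}-p|\le s\sqrt{\zeta_m}$ for some $x\in D$. Fix $x_0\in D$ and write $Z=Z_{x_0,\epsilon}$. By (F2), the events

$$\{v_1(Z+s\sigma_1)<p-s\sqrt{\zeta_m}\}\qquad\text{and}\qquad\{v_1(Z-s\sigma_1)>p+s\sqrt{\zeta_m}\}$$

are disjoint. A shift by $\pm s\sigma_1$ changes the law of $Z$ by at most $Cs$ in total variation, so their union has probability at least $1-Cs$. On this union, the node is not flat unless the oscillation in (F3) exceeds $s$. The node is therefore flat with probability at most $Cs+Ce^{-cs^2/\rho^\beta}$.

Given $\eta>0$, choose $s$ and then $\rho$ so that this probability is at most $\eta$. By Chebyshev's inequality, the level-$m$ nodes that are flat on $D$ have $\sum w_\epsilon>2\eta$ with probability at most $\delta_{m-1}/\eta^2$. By the Borel–Cantelli lemma, almost surely their total weight is at most $2\eta$ for all large $m$ and all $D$. Fix an outcome for which this holds for every rational $\eta>0$, and fix any $x$.

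For $\tau\notin\bigcup_m\mathcal T_m$, let $\epsilon(m)$ be the node of length $m$ whose interval contains $\tau$. Put

$$\Lambda(\tau)=\sum_{m\ge0}\big(V_{x,\epsilon(m)1}-p_{\epsilon(m)1}\big)^2.$$

Suppose that, for some finite $R$ and rational $\eta>0$, the set $\{\Lambda\le R\}$ has Lebesgue measure at least $3\eta$. Integrating $\Lambda$ over this set gives $R\ge\eta s^2\sum_{m\ge m_0}\zeta_m=\infty$ for some $m_0$, which is impossible. Hence $\Lambda=\infty$ almost everywhere.

We finish with the Hellinger martingale of Kakutani (1948). Let

$$\chi_\epsilon=\sum_k\sqrt{p_{\epsilon k}V_{x,\epsilon k}}\le\exp\{-(V_{x,\epsilon1}-p_{\epsilon1})^2/8\}.$$

Under Lebesgue measure in $\tau$, the sequence $(L_{x,\epsilon(n)}/w_{\epsilon(n)})^{1/2}\big/\prod_{m<n}\chi_{\epsilon(m)}$ is a positive martingale, so it is bounded almost everywhere. The product tends to zero almost everywhere. Hence $L_{x,\epsilon(n)}/w_{\epsilon(n)}\to0$ almost everywhere.

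For $r>0$, consider the union of the intervals $J_{x,\epsilon}$ with $|\epsilon|=n$ and $L_{x,\epsilon}\le rw_\epsilon$. Its Lebesgue measure is at most $r$. Since $F_x$ gives mass $w_\epsilon$ to $J_{x,\epsilon}$, its probability under $F_x$ tends to one as $n\to\infty$. As $r$ is arbitrary, $F_x$ is singular. ∎
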